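# Girth Governs the Cost of Cumulative Distribution Functions in Signed Structured Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

The Less-Than Encoding allows a circuit for a probability mass function (PMF) to be turned into one for the cumulative distribution function (CDF), but it spends $k$ bits on a variable with $k$ values. We study how far it can be shortened for structured circuits with weights of either sign. The answer depends on one parameter of the encoding, its *half-girth* $L$. Restricting a PMF of width $r$ to an event $X\le x$ can raise the width to about $r^e$. We show that $e=\infty$ if $L=2$, that $e=1$ if $L=\infty$, and that otherwise
$$1+\frac1{(L+1)\ln L}\le e\le 1+\frac1{L-2}.$$
The lower bounds are unconditional and allow the circuit to be restructured. The upper bound yields polynomial-size CDF circuits whenever $L\ge3$. To avoid all growth in width, about $2.29\log_2k$ bits suffice and about $2\log_2k$ are necessary. Finally, we give an encoding with $L=\infty$ whose CDF is #W[1]-hard for circuits that are only smooth and decomposable.

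## 1 Introduction

Probabilistic circuits represent distributions by computation graphs on which inference is efficient. Broadrick et al. (2024a) proved that circuits for the PMF and the CDF of binary variables can be transformed into each other. They extended this to $k$-valued variables through a unary code, the Less-Than Encoding. They asked whether similar results hold for shorter encodings, such as those used in probabilistic programming (Cao et al., 2023; Garg et al., 2024).

Earlier results cover two extremes. Circuits with one indicator per value are tractable even with negative weights (Agarwal and Bläser, 2024). Storing the value in the exponent of a single indeterminate makes inference #P-hard (Agarwal and Bläser, 2024; Broadrick et al., 2024b). For a general encoding, one can multiply by a compatible circuit for the event $X\le x$ (Vergari et al., 2021). That circuit may be exponentially large when the bits of different variables are interleaved.

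We treat every encoding and every interleaving, for structured circuits with real weights. This class includes tensor trains and squared circuits (Loconte et al., 2024). Cancellation is the main difficulty: individual nodes may give weight to strings that encode nothing, so one cannot reason about the circuit node by node.

Our starting point is that splitting the bits of an encoding in two turns its codewords into the edges of a bipartite graph. If none of these graphs has a short cycle, we show that thresholding all variables at once raises matrix rank only slightly. The bound is independent of the number of variables and leads to a polynomial-time algorithm. Its proof adapts the ball-growing method of Awerbuch (1985), with rank in place of volume.

Next we show that a cycle of any length forces superlinear growth, with an exponent whose excess over $1$ is within a factor $O(\log L)$ of the upper bound. For hexagons we give a stronger example, close in spirit to the low-rank triangle-free matrices of Codenotti et al. (2000). We then bound the number of bits needed to avoid cycles.

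Finally, we show that the algorithm is unlikely to extend from structured circuits to their signed mixtures. This uses the distinctness indicator of Naslund (2020) and the cancellation of hard terms in sums of homomorphism counts (Curticapean et al., 2017).

## 2 Background on circuits

A *vtree* is a rooted full binary tree whose leaves are the input bits.

**Definition 1.** A *structured circuit of width $r$* assigns to each node $t$ of a vtree a vector $h_t$ of at most $r$ functions of the bits below $t$. At a leaf these functions are arbitrary. If $t$ has children $t',t''$, each entry of $h_t$ is a real linear combination of the products $h_{t'}[a]\,h_{t''}[b]$. The root has one entry, which is the output. The *width* of a function is the least width of a circuit for it, over all vtrees.

Such a circuit is *decomposable* (factors of a product use disjoint bits) and *smooth* (terms of a sum use the same bits). Its output can therefore be summed over all inputs by summing at the leaves. It has $O(r^3)$ edges per vtree node.

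The *flattening* $g_t$ of a function $g$ is the matrix of its values, with rows indexed by assignments to the bits below $t$ and columns by assignments to the other bits. A *skeleton* of $g\ne0$ specifies, for each non-root $t$, an invertible submatrix $g_t[I_t,J_t]$ of size $\operatorname{rank}g_t$.

The next lemma is standard for tensor networks (Hackbusch and Kühn, 2009; Oseledets and Tyrtyshnikov, 2010). Appendix A includes a proof.

**Lemma 1.** Fix a vtree and a nonzero function $g$ with values in a field.

1. The least width of a circuit for $g$ on this vtree is $\max_t\operatorname{rank}g_t$.
2. Given a skeleton, the weights of such a circuit can be computed from polynomially many values of $g$, by inverting the matrices $g_t[I_t,J_t]$ and multiplying matrices.
3. Given a circuit for $g$ with rational weights, a skeleton can be found in polynomial time.

## 3 Encodings and Truncation

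Let $K=\{0,\dots,k-1\}$ with $k\ge2$. An *encoding* is an injection $\phi:K\to\{0,1\}^m$. We regard a function on $K^n$ as a function of $mn$ bits, equal to zero unless every block is a codeword.

The *truncation* of a PMF $f$ at $x\in K^n$ is
$$f^{\le x}(z)=f(z)\,\mathbf 1[z_1\le x_1,\dots,z_n\le x_n].$$
Its total mass is the CDF value $F(x)$. Under the Less-Than Encoding $j\mapsto1^j0^{k-j}$, truncation just forces some bits to zero, so it never increases width. The following exponent measures how much of this property another encoding retains.

**Definition 2.** The *truncation exponent* $e(\phi)$ is the infimum of all $e$ such that
$$\operatorname{width}(f^{\le x})=O(\operatorname{width}(f)^e),$$
uniformly over all $n$, all PMFs $f$ on $K^n$, and all $x$.

We always have $e(\phi)\ge1$, since truncation at the largest value changes nothing.

**Definition 3.** For $S\subseteq[m]$, let $\Gamma_S$ be the bipartite graph with left vertices $\{0,1\}^S$ and right vertices $\{0,1\}^{[m]\setminus S}$. For each $j\in K$ it has an edge, labeled $j$, joining the two parts of $\phi(j)$. The *half-girth* $L$ of $\phi$ is half the length of a shortest cycle in any $\Gamma_S$. If there are no cycles, $L=\infty$.

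| | 00 | 01 | 10 | 11 |
|---|---|---|---|---|
| **00** | 0 | 1 | | |
| **01** | | 2 | 3 | |
| **10** | | | 4 | 5 |
| **11** | 7 | | | 6 |

*Figure 1: Eight values encoded in four bits. For this split, $\Gamma_S$ is an 8-cycle. The uniform PMF has rank 3, and its truncation at 6 has rank 4.*

The alternating sum of the codewords along a cycle is zero. Affinely independent encodings, such as Less-Than and one-hot, therefore have $L=\infty$. Ordinary binary notation has $L=2$ when $k\ge4$. Every finite $L\ge 2$ occurs: encode each edge of a $2L$-cycle by the indicator vector of its endpoints.

The condition $L\ge3$ says that the codewords form a Sidon set, a notion familiar from monotone circuit lower bounds (Gashkov and Sergeev, 2012). The map $a\mapsto(a,a^3)$ over a field of characteristic two achieves it with $2\lceil\log_2k\rceil$ bits (Lindström, 1969).

**Theorem 1.** Let $\phi$ have half-girth $L$.

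1. If $L=2$, then $e(\phi)=\infty$.
2. If $3\le L<\infty$, then
$$\frac{\log(L+1)}{\log L}\le e(\phi)\le\frac{L-1}{L-2}.$$
For $L=3$, the lower bound improves to $3/2$.
3. If $L=\infty$, truncation never increases width.

The lower bound in the abstract follows from $\ln(1+1/L)\ge1/(L+1)$. We prove the upper bounds in Section 4 and the lower bounds in Section 5.

## 4 Encodings without Short Cycles

We allow arbitrary weights $y_{i,j}$ and write
$$f^y(z)=f(z)\prod_{i=1}^ny_{i,z_i}.$$
Truncation is the case $y_{i,j}=\mathbf1[j\le x_i]$.

**Proposition 1.** Let $L\ge3$. If a flattening of $f:K^n\to\mathbb R$ has rank $r$, then the same flattening of $f^y$ has rank at most $r^{1+1/(L-2)}$. For $L=\infty$ the bound is $r$. This holds both for real weights and for indeterminate weights.

*Proof.* Specializing indeterminates cannot increase rank, so we work over $\mathbb R(y)$. Let $T$ be any submatrix of the flattening of $f$, and let $T^y$ be the corresponding submatrix for $f^y$.

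The *support graph* of $T$ joins row $u$ to column $v$ when $T[u,v]\ne0$. On such an edge, $T^y[u,v]=w(u,v)T[u,v]$ for a monomial $w(u,v)$. Restriction to the bits of $X_i$ is a homomorphism from the support graph to some $\Gamma_{S_i}$.

*Small balls keep their rank.* Consider a closed walk of length less than $2L$ in the support graph. Its image in $\Gamma_{S_i}$ uses too few edges to contain a cycle, so it crosses each edge equally often in both directions. This holds for every $i$. Hence the product of $w$ over the row-to-column steps equals its product over the column-to-row steps.

Now take a ball of radius at most $L-1$. Along a breadth-first tree, choose nonzero scalars with $w(u,v)=\alpha(u)\beta(v)$ on all tree edges. Any other edge in the ball closes a walk through the center of length at most $2L-2$, so the equation holds on that edge too. On this ball, $T^y$ is therefore a row and column scaling of $T$.

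If $L=\infty$, this applies to whole components and finishes the proof.

*Removing one ball.* For finite $L$, put $\theta=r^{1/(L-2)}$. We prove
$$\operatorname{rank}T^y\le\theta\operatorname{rank}T$$
by induction on $\operatorname{rank}T$. The case $T=0$ is clear.

Otherwise choose a nonzero column. Let $\rho_j$ be the rank of $T$ restricted to the ball of radius $j$ around it. Since $\rho_1=1$ and $\rho_{L-1}\le r$, some $j\in\{1,\dots,L-2\}$ satisfies $\rho_{j+1}\le\theta\rho_j$. Suppose $j$ is odd. For even $j$, exchange rows and columns in what follows.

Let $U$ and $V$ be the rows and columns in the ball of radius $j$. Columns in $V$ have distance at most $j-1$ from the center, so they vanish outside $U$. Thus
$$T=\begin{pmatrix}T[U,V]&*\\0&T_0\end{pmatrix},\qquad \operatorname{rank}T\ge\rho_j+\operatorname{rank}T_0.$$
All nonzero entries of the rows in $U$ lie in the ball of radius $j+1\le L-1$. These rows consequently have rank $\rho_{j+1}$ in $T^y$. By induction,
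$$\operatorname{rank}T^y\le\rho_{j+1}+\operatorname{rank}T_0^y\le\theta\rho_j+\theta\operatorname{rank}T_0\le\theta\operatorname{rank}T.\qquad\square$$

Together with Lemma 1, this proves the upper bounds in Theorem 1, with no change of vtree.

It also gives an algorithm. We threshold one variable at a time and compress the circuit after each step. The losses do not compound, because every intermediate function is a reweighting of the original PMF. The details are in Appendix A.

**Corollary 1.** Suppose we are given an encoding with $L\ge3$ and a structured circuit with rational weights for a PMF. Then $F(x)$ can be computed in time polynomial in $k$ and the input length. A circuit for the CDF can be constructed in randomized polynomial time.

The output circuit can be made to compute the CDF polynomial of Broadrick et al. (2024a). As with their transformation, it need not be decomposable.

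## 5 Encodings with Cycles

A *gadget* consists of a nonnegative matrix $M$, homomorphisms $\pi_1,\dots,\pi_d$ from its support graph to graphs $\Gamma_{S_1},\dots,\Gamma_{S_d}$, and thresholds $x_1,\dots,x_d\in K$. The homomorphisms send rows to left vertices. Let $M'$ be obtained from $M$ by zeroing each entry that some $\pi_i$ sends to an edge with label greater than $x_i$.

A gadget describes rank growth across one cut. The next lemma, proved in Appendix A, turns this into growth that no vtree can avoid.

**Lemma 2.** If a gadget has $\operatorname{rank}M\le a$ and $\operatorname{rank}M'\ge b>a\ge1$, then $e(\phi)\ge\log b/\log a$. For $a=1$, this means $e(\phi)=\infty$.

Two gadgets complete the proof of Theorem 1.

**Proposition 2.** Suppose $L$ is finite, and let $\ell$ be the even member of $\{L,L+1\}$. Then $e(\phi)\ge\log\ell/\log(\ell-1)$.

*Proof.* Take a $2L$-cycle in some $\Gamma_S$, and let $j$ be its largest label. Walk once around it. If $\ell=L+1$, insert a step back and forth on an edge other than $j$.

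The walk is a homomorphic image of a $2\ell$-cycle, which is the support graph of $M=I+P$ for the cyclic shift $P$ of order $\ell$. As $\ell$ is even, $-1$ is a simple eigenvalue of $P$, and $M$ has rank $\ell-1$.

The threshold $j-1$ deletes exactly one entry. What remains is a path with exactly one perfect matching, so $M'$ has rank $\ell$. Apply Lemma 2. $\square$

**Proposition 3.** If $L=3$, then $e(\phi)\ge3/2$.

*Proof.* Take a projective plane of prime order $p$. Number its points, and also its lines, from $1$ to $N=p^2+p+1$. Index the rows and columns of $M$ by the $(p+1)N$ *flags* $(i,j)$, where point $i$ lies on line $j$. Set
$$M[(i,j),(i',j')]=\mathbf1[i=i']\Big((j-j')^2+\tfrac12\Big)+\mathbf1[j=j']\Big((i-i')^2-\tfrac12\Big).$$
Each summand has rank at most $3N$. An entry is positive for distinct flags sharing a point or a line, and is zero otherwise.

Let $u_0v_0u_1v_1u_2v_2$ be a hexagon in some $\Gamma_S$, with the $u$'s on the left and the largest label on $u_0v_0$. For each flag $\omega=(i,j)$, define $\pi_\omega$ as follows.

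- Columns $(i',j)$ with $i'\ne i$ go to $v_0$. Columns $(i,j')$ with $j'\ne j$ go to $v_2$. All other columns go to $v_1$.
- Row $\omega$ goes to $u_0$. Any other row goes to $u_1$ if it is adjacent to a column sent to $v_0$, and to $u_2$ otherwise.

This is a homomorphism unless a row other than $\omega$ is adjacent both to a column $(i',j)$ sent to $v_0$ and to a column $(i,j')$ sent to $v_2$. Such a row would have to be $(i',j')$. The distinct points $i,i'$ would then lie on two common lines, which is impossible.

Use all the maps $\pi_\omega$, each with threshold one below the label of $u_0v_0$. This deletes exactly the entries between distinct flags on a common line. So $M'$ equals the first summand of $M$ minus $I/2$, and
$$\operatorname{rank}M'\ge(p+1)N-3N.$$
For large $p$, Lemma 2 gives $e(\phi)\ge\log((p-2)N)/\log(6N)$, which tends to $3/2$. $\square$

For completeness, a routine reduction shows that Corollary 1 needs its hypothesis on $L$.

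**Proposition 4.** If $L=2$, computing $F(x)$ is #P-hard already at width two.

*Proof.* Take a 4-cycle with left vertices $u_0,u_1$, right vertices $v_0,v_1$, and largest label $j$ on $u_1v_1$. Given a graph, orient its edges and give each vertex $a$ an independent fair bit $\sigma_a$. For each edge $(a,b)$, introduce a variable with codeword $(u_{\sigma_a},v_{\sigma_b})$.

On the bits, the PMF is a product over vertices of mixtures of two point masses, so it has width at most two. Moreover, $F(j-1,\dots,j-1)$ is the fraction of vertex sets that are independent. Computing this is #P-hard (Provan and Ball, 1983). $\square$

## 6 Encoding Length

By Theorem 1, an encoding preserves width exactly when $L=\infty$. Such encodings can be exponentially shorter than the Less-Than Encoding.

**Proposition 5.** Every encoding satisfies $m\ge2(1-1/L)\log_2k-5$. For every $k$, some encoding has $L=\infty$ and $m\le2.29\log_2k+8$.

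*Proof.* For a balanced split, $\Gamma_S$ has $k$ edges and $N\le2^{(m+3)/2}$ vertices. By the Moore bound (Alon et al., 2002), a graph of girth at least $2L$ has at most $2N^{L/(L-1)}$ edges. A forest has fewer than $N$. These bounds give the first claim.

For the second, draw $2k$ independent uniform words of length $m$. For $j\ge1$, call a sequence $c_1,\dots,c_{2j}$ of different draws *bad* if each coordinate satisfies at least one of
$$c_1=c_2,\ c_3=c_4,\ \dots,\ c_{2j-1}=c_{2j}\qquad\text{or}\qquad c_2=c_3,\ \dots,\ c_{2j}=c_1.$$
Every repeated word, and every cycle in any $\Gamma_S$, gives a bad sequence.

One coordinate satisfies the condition with probability $p_j=(2^j-1)/2^{2j-1}$. Put $\sigma=\frac15\log_2(32/7)\approx0.4385$. Then $p_j\le2^{-\sigma(2j-1)}$. For $j\le4$ this is a direct check, and for $j\ge5$ it follows from $p_j<2^{1-j}$ and $(j-1)/(2j-1)\ge4/9$.

With $m=\lceil\log_2(8k)/\sigma\rceil$, the expected number of bad sequences is at most
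$$\sum_{j\ge1}(2k)^{2j}(8k)^{-(2j-1)}=\frac{8k}{15}.$$
Fix an outcome with fewer than $k$ bad sequences and delete one word from each. At least $k$ words remain. $\square$

## 7 Unstructured Circuits

A signed sum of circuits on different vtrees may vanish outside the code even though no summand does. This makes the CDF hard even for an encoding in the best case of Theorem 1.

Let $\phi_\star$ encode $0,1,2,3,4$ as
$$000,\quad111,\quad100,\quad010,\quad001.$$
Every nontrivial split isolates one bit. On the two-bit side, only $00$ has degree greater than one. Hence $L=\infty$.

**Theorem 2.** Under $\phi_\star$, no polynomial-time algorithm computes $F(1,\dots,1)$ from a smooth, decomposable PMF circuit with rational weights, unless FPT = #W[1].

The proof, in Appendix A, uses the function
$$\Delta(a,b,c)=1-\mathbf1[a=b]-\mathbf1[a=c]-\mathbf1[b=c].$$
It equals $1$ on distinct arguments, $0$ when exactly two agree, and $-2$ when all agree. No term couples all three arguments, which keeps the PMF circuit small. The CDF query, however, selects exactly the case where all three agree.

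## 8 Conclusion

For structured circuits with signed weights, the girth of an encoding decides whether truncation is free, polynomially costly, or superpolynomially costly. Logarithmically many bits suffice for free truncation, although roughly twice the length of binary notation is necessary.

Our bounds leave a factor $O(\log L)$ in $e(\phi)-1$, and the interval $[3/2,2]$ for $e(\phi)$ when $L=3$. The best constant in the length of an encoding with $L=\infty$ lies between $2$ and $2.29$. We also leave open the classification of encodings for signed decomposable circuits, which by Theorem 2 should require more than girth.

## A Proofs

### Proof of Lemma 1

The output is linear in $h_t$. Thus $g_t[u,v]=\langle h_t(u),o_t(v)\rangle$ for some vector $o_t(v)$, and rank is at most width.

Conversely, given a skeleton, define $h_t(u)=g_t[u,J_t]\,g_t[I_t,J_t]^{-1}$. Then
$$g(u,v)=\sum_{a\in I_t}h_t(u)[a]\,g(a,v).$$
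Applying this identity at both children $t',t''$ of $t$ gives
$$g(u',u'',v)=\sum_{a\in I_{t'},\,b\in I_{t''}}h_{t'}(u')[a]\,h_{t''}(u'')[b]\,g(a,b,v).$$
Letting $v$ range over $J_t$ expresses $h_t$ in the required form. At the root, take $v$ empty. This proves parts 1 and 2.

For part 3, note that $h_t$ is bilinear in $h_{t'}$ and $h_{t''}$. Working upward, we can select at most $r$ assignments whose vectors span all values of $h_t$, by examining only pairs selected at the children.

Likewise, $o_{t'}$ is bilinear in $o_t$ and $h_{t''}$, so a downward pass selects spanning columns. The resulting submatrix has the rank of $g_t$, and Gaussian elimination finds $I_t$ and $J_t$. By decomposability, all the vectors have polynomial bit length. $\square$

### Proof of Corollary 1

Let the input have width $r$, and fix rational weights $y$. Let $g_i$ be $f$ with the weights of the first $i$ variables applied. By Proposition 1, every flattening of every $g_i$ on the given vtree has rank at most $r^2$. We have
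$$g_i=\sum_{j\in K}y_{i,j}\,\mathbf1[\text{block }i\text{ equals }\phi(j)]\,g_{i-1}.$$
Each summand is obtained by changing leaves. A circuit of width $r^2$ for $g_{i-1}$ therefore gives one of width $kr^2$ for $g_i$.

Find a skeleton of $g_i$, stopping with answer zero if $g_i=0$. Rebuild a circuit of width at most $r^2$ by Lemma 1. Its weights are computed from values of $g_i$, each of which is a value of $f$ times at most $n$ weights. Their bit lengths thus have one polynomial bound throughout. After $n$ steps, sum at the leaves. Threshold weights give $F(x)$.

To construct a circuit, run this procedure at a random integer point $y^*$. For each of the fewer than $2mn$ flattenings of $f^y$, fix a largest minor that is nonzero over $\mathbb Q(y)$. It has degree at most $nr^2$. By the Schwartz–Zippel lemma, sampling from a range of size $6mn^2r^2$ keeps all these minors nonzero with probability at least $2/3$. The skeleton found at $y^*$ is then a skeleton over $\mathbb Q(y)$.

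Every value of $f^y$ is a known rational multiple of a monomial. Lemma 1 and summation at the leaves therefore give a polynomial-size circuit with divisions for
$$P(y)=\sum_{z\in K^n}f(z)\prod_iy_{i,z_i}.$$
Choose the pivots in the matrix inversions to be nonzero at $y^*$. Since $P$ has degree $n$, expanding every gate to order $n$ in $y-y^*$ removes the divisions at polynomial cost (Strassen, 1973).

Replacing $y_{i,j}$ by the leaf function $\mathbf1[j\le x_i]$ yields $F$. Replacing it by $b_{i,1}\cdots b_{i,j}$ yields the generating polynomial under the Less-Than Encoding. That is the CDF polynomial, by Proposition 1 of Broadrick et al. (2024a). $\square$

### Proof of Lemma 2

*The distribution.* Take $q$ parties, where $q$ is a large multiple of three. Independently for each pair of parties, draw an entry $(u,v)$ with probability proportional to $M[u,v]$. Give the index $u$ to the first party and $v$ to the second.

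For this pair, introduce $d$ variables whose values are the labels of $\pi_1(u,v),\dots,\pi_d(u,v)$. In the $i$th variable, the bits in $S_i$ depend only on $u$ and belong to the first party. The others depend only on $v$ and belong to the second.

Write the $q-1$ indices of party $P$ in binary, as a vector $s_P\in\mathbb F_2^D$ with $D=O(q)$. For every $\lambda\in\mathbb F_2^D$, add a variable with value $\langle\lambda,s_P\rangle\in\{0,1\}\subseteq K$. All its bits belong to $P$. *Mark* one of them on which $\phi(0)$ and $\phi(1)$ differ. Let $f$ be the joint PMF of all the variables.

*Width before truncation.* Use a vtree with one subtree per party, grouped into three subtrees of $q/3$ parties each. A flattening inside a party has at most $2^D$ nonzero rows.

Every other cut separates at most $2q^2/9$ pairs of parties. Its flattening factors through a Kronecker product with one copy of $M$ or $M^\top$ per separated pair. Hence
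$$\operatorname{width}(f)\le\max\{2^D,a^{2q^2/9}\}.\tag{1}$$

*Width after truncation.* Truncate the gadget variables at their thresholds and the parity variables at $k-1$. Up to a positive factor, this replaces $M$ by $M'$ in the construction.

Fix any vtree. Call a party *concentrated* at a node if more than $2/3$ of its marked bits lie below that node. Choose a lowest node at which more than $2q/3$ parties are concentrated. It is not a leaf. For one of its children $t$, more than $q/3$ parties have over a third of their marked bits below $t$. At most $2q/3$ parties are concentrated at $t$.

We can therefore assign between $q/3$ and $2q/3$ parties to the inside of $t$, and the rest to the outside, so that every party has at least a third of its marked bits on its assigned side. At least $2q^2/9$ pairs are separated.

A third of the vectors in $\mathbb F_2^D$ span a subspace of codimension at most one. So the side assigned to $P$ determines $s_P$ up to adding one fixed vector. If that vector is nonzero, choose one of its nonzero coordinates, and call the pair that this coordinate describes *spoiled*. At most $q$ pairs are spoiled.

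For each spoiled pair, fix both indices to a nonzero entry of $M'$. This amounts to taking a submatrix of the flattening, since every coordinate of every $s_P$ has its own marked bit. Each side now determines $s_P$ exactly for all its parties.

Sum together rows that give the same indices on the unspoiled separated pairs, and do the same for columns. The result is a positive multiple of a Kronecker product with one copy of $M'$ or its transpose per such pair. These operations cannot increase rank, and the vtree was arbitrary, so
$$\operatorname{width}(f^{\le x})\ge b^{2q^2/9-q}.\tag{2}$$
Comparing (1) and (2) as $q\to\infty$ proves the lemma. $\square$

### Proof of Theorem 2

We reduce from counting the $c$-cliques of a simple graph $G$ on $[N]$, which is #W[1]-complete (Flum and Grohe, 2004). Assume $c\ge4$.

Replace each vertex of the complete graph on $c$ vertices by a cycle of length $c-1$, giving a cubic graph $H$ with $h=c(c-1)$ nodes. Put the $N\times N$ identity matrix on each cycle edge and the adjacency matrix of $G$ on every other edge.

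Each node $\nu$ receives $N$ five-valued variables. Its three half-edges own their first, second, and third bits, respectively. For a half-edge $\eta$, let $E_\eta(a)$ be the product of literals stating that, among its $N$ bits, exactly the $a$th is one. Define
$$g=\sum_{(a_\eta)}\ \prod_\eta E_\eta(a_\eta)\ \prod_\nu\Delta(a_{\nu,1},a_{\nu,2},a_{\nu,3})\ \prod_{\{\eta,\eta'\}\in E(H)}M_{\eta\eta'}[a_\eta,a_{\eta'}].$$
Here each label $a_\eta$ ranges over $[N]$, and $M_{\eta\eta'}$ is the matrix on the edge.

The bits determine the labels, so $|g|\le2^h$ on Boolean inputs. Three distinct labels at a node produce the words $100$, $010$ and $001$, with all other words $000$. Three equal labels produce one word $111$, with all others $000$. In the remaining case $\Delta=0$. Thus $g$ vanishes outside the code.

Expand the factors $\Delta$ into $4^h$ terms. In each term, a half-edge interacts with its edge partner and with at most one other half-edge. The interactions therefore form disjoint paths and cycles. Since half-edges own disjoint bits, dynamic programming along these components gives a smooth, decomposable circuit of size $O(hN^3)$. All terms use the same bits, so $g$ has such a circuit of size $O(4^hhN^3)$.

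Add one variable $X_0$, so that $n=hN+1$, and set
$$f(z)=5^{-n}\Big(1+2^{-h}\big(\mathbf1[z_0=0]-\mathbf1[z_0=2]\big)g(z)\Big)\qquad(z\in K^n).$$
This is nonnegative and sums to one. The uniform term has a smooth, decomposable circuit of size $O(n)$ on the bits. Hence $f$ has one of size $O(4^hhN^3)$.

Truncation at $(1,\dots,1)$ permits only the words $000$ and $111$, so it forces equal labels at each node of $H$. The identity matrices then force one label per cycle. The adjacency matrices force these $c$ labels to form an ordered clique. Each ordered clique contributes $(-2)^h=2^h$ to the sum of $g$, because $h$ is even.

If $G$ has $\kappa$ cliques of size $c$, we obtain
$$F(1,\dots,1)=5^{-n}\big(2^n+c!\,\kappa\big).$$
A polynomial-time algorithm for this value would count $c$-cliques in time $2^{O(c^2)}N^{O(1)}$, giving FPT = #W[1]. $\square$
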